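# SIGMOID MEMORY REPAIR AT ALL SMALL BUDGETS: A SQUARE-ROOT-LOG LAW FOR DIFFERENCE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many shared features a sigmoid retention gate needs in order to match freely adjustable memory weights at every small Kullback–Leibler (KL) budget. The setting is normalized recurrent memory with bounded scalar inputs, length $T$ and a uniform baseline. Suppose first that the features are arbitrary functions of the difference between consecutive inputs. On batches of period-six sequences, we prove that the best $d$ such features retain, in the worst case, a fraction

$$e^{\pm O(1/d)}\,T^{-2/(d^2+d+2)}$$

of the optimal linear gain. Retaining a fixed fraction $\rho\in(0,1)$, on periodic or on arbitrary sequences, takes $\sqrt{2\log T/\log(1/\rho)}+O(1)$ difference features. Polynomial features need degree $\Omega(\log T)$. We then allow any features that inherit the period of their input, including discontinuous functions of a window of any length. For each fixed $d$, the worst-case fraction over weighted batches still decays as a power of $T$, with a nonexplicit exponent. This obstruction comes from the two values that the complex sigmoid omits.

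## 1 INTRODUCTION

A gated recurrence weights each past input by the product of the gates that follow it (Li et al., 2025). In normalized recurrent memory, the output is $\sum_i p_iz_i$, where the allocation $p$ satisfies

$$p_i\propto\iota_i\prod_{k=i+1}^Tf_k .$$

The candidate values $z_i$ and write strengths $\iota_i$ are fixed. The retention gates $f_k$ are sigmoids of a linear combination of features, with coefficients shared across time and sequences.

Anonymous (2026) asks how far an update of these coefficients can move the output under a KL cap on the allocation. For two alternating sequences, a bias and the difference $v_j=z_{j+1}-z_j$ are optimal to first order, yet their gain vanishes as $T$ grows. Adding the feature $v_j^2$ repairs that example. The same paper shows that the powers $v,\dots,v^d$ match the optimal allocation curve to order $d$. Realizing the curve exactly takes one feature per distinct nonzero difference.

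These results leave open the cost of a repair that is approximate but works for every batch. At a single small budget, one tuned feature is exactly optimal. The difficulty is that one feature space must serve all small budgets. How wide must that space be?

We answer this question up to an additive constant for functions of $v$, the class used in the repair above. With $d$ features, the best worst-case fraction of the optimal gain on period-six batches has order $T^{-1/N_d}$, where

$$N_d=1+\frac{d(d+1)}2=2,\ 4,\ 7,\ 11,\ 16,\ \dots$$

Polynomials of degree $d$ cannot exceed order $T^{-1/(d+1)}$. The optimal features therefore reduce the width needed for a constant fraction from at least order $\log T$ to order $\sqrt{\log T}$. One explicit batch of $2d+1$ sequences shows that no choice of difference features does better (Section 3).

Section 4 removes the restriction to differences. No bounded number of stationary features, however irregular, retains a fixed fraction of the optimal gain on all weighted batches of alternating sequences.

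## 2 MEMORY, BUDGETS AND THE RETAINED FRACTION

**Normalized recurrent memory.** We use the model of Anonymous (2026). Fix a baseline gate $f\in(0,1)$ and write strengths $\iota_i=f^{i-1}$, so that the baseline allocation is the uniform law $\mathcal U_T$. A feature rule $\phi$ of width $d$ assigns vectors $\phi_j\in\mathbb R^d$ to the gates of a sequence $z\in[-1,1]^T$. Coefficients $\theta\in\mathbb R^d$ give $f_{j+1}=\operatorname{sigm}(\operatorname{logit}f+\theta^\top\phi_j)$, and hence

$$p_i\propto\exp\sum_{j=i}^{T-1}\ell(\theta^\top\phi_j),\qquad \ell(x)\coloneqq\log\operatorname{sigm}(\operatorname{logit}f+x)-\log f. \tag{1}$$

Here $0<\ell'<1$. The inverse of $\ell$ is

$$\psi(a)=a-\log(1-fe^a)+\log(1-f),\qquad a<-\log f.$$

**Gain and budget.** A batch $\mathcal B$ consists of finitely many sequences $z_a$, not all constant, with weights $w_a>0$. One vector $\theta$ serves the whole batch. Let $\bar z_a$ and $\sigma_a^2$ be the mean and variance of $z_a$ under $\mathcal U_T$, and put $V=\sum_aw_a\sigma_a^2$. The linear gain and the cost are

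$$G=\sum_aw_a\big(\bar z_a-\mathbb E_{p_a}z_a\big),\qquad \mathcal K=\sum_aw_aD_{\rm KL}(p_a\|\mathcal U_T).$$

Let $g(\lambda)$ and $\tau_\lambda$ be the gain and cost of the tilt $q_{\lambda,a,i}\propto e^{-\lambda z_{a,i}}$. Among all allocations of cost at most $\tau_\lambda$, this tilt has the largest gain (Appendix A.1). It is produced by the logit increments $\psi(\lambda v_j)$.

**Retained fraction.** Put $\lambda_0=\min\{1,-\log f\}/8$. The small budgets are $\tau_\lambda$ for $0<\lambda\le\lambda_0$. They fill an interval whose length has order $V$. Define

$$\mathcal R(\phi,\mathcal B)\coloneqq\inf_{0<\lambda\le\lambda_0}\ \frac{\sup\{G(\theta):\mathcal K(\theta)\le\tau_\lambda\}}{g(\lambda)}\ \in[0,1]. \tag{2}$$

The coefficients are unrestricted and are refitted for each batch and budget. The feature rule may depend on $T$, but not on the batch weights or the budget. Rescaling all weights by a common factor leaves (2) unchanged.

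Throughout, $T$ is a positive multiple of six. Let $\mathcal R_T(\phi)$ be the infimum of (2) over batches whose sequences have period dividing six. Let $\mathcal R^{\rm all}_T(\phi)$ be the infimum over all batches. Unless indicated otherwise, $c,C>0$ depend only on $f$ and may change between occurrences.

## 3 A SHARP WIDTH–LENGTH LAW

### 3.1 THE OPTIMAL EXPONENT

A *difference rule* has the form $\phi_j=\phi(v_j)$ for some function $\phi:[-2,2]\to\mathbb R^d$. No regularity is assumed, and a bias counts as one feature. Let $\mathcal B_d$ be the equally weighted batch of $2d+1$ sequences that repeat the blocks

$$(0,0,0),\qquad\Big(0,\frac kd,\frac{k+1}d\Big),\qquad\Big(0,\frac{k+1}d,\frac kd\Big),\qquad 0\le k<d. \tag{3}$$

**Theorem 3.1 (Width–length law).** *There is a constant $C=C(f)$ such that the following hold for all $d\ge1$ and all $T$.*

*(a) Every difference rule of width $d$ satisfies $\mathcal R(\phi,\mathcal B_d)\le e^{C/d}\,T^{-1/N_d}$.*

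*(b) Some difference rule of width $d$ satisfies $\mathcal R_T(\phi)\ge e^{-C/d}\,T^{-1/N_d}$.*

*(c) Some difference rule of width $d$ satisfies $\mathcal R^{\rm all}_T(\phi)\ge e^{-C/d}\,T^{-1/(N_d-1)}$.*

The factor $e^{\pm C/d}$ is accurate enough to determine the width up to an additive constant.

**Corollary 3.2 (Width for a fixed fraction).** *Fix $\rho\in(0,1)$. The least width of a difference rule with $\mathcal R_T(\phi)\ge\rho$ is*

$$\sqrt{\frac{2\log T}{\log(1/\rho)}}+O_{f,\rho}(1).$$

*The same formula holds with $\mathcal R_T^{\rm all}$ in place of $\mathcal R_T$.*

**Where the exponent comes from.** The construction uses $v$ together with the exact features $\psi(\lambda_kv)$ at tilts $\lambda_k\asymp R^{-k}$, $1\le k<d$. Each exact feature serves one range of budgets with loss factor $R$. Below the last range, the same features act as interpolation nodes. At a tilt $\mu\asymp R^{-d}$, their error per gate has order $\mu R^{-(1+2+\dots+d)}$. The error accumulated over $T$ gates must fit within the allowance $R\mu$, which gives $T\asymp R^{N_d}$.

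**Why it cannot be improved.** An update need not resemble a tilt in general. On $\mathcal B_d$, however, the budget forces the log-gates to sum almost to zero around each block in (3). They are then almost additive in $v$, so every useful update is close to a tilt. A rule that retains a fraction $1/R$ must supply $d+1$ separated tilts, the smallest of order at least $R^{-d-1}$. A Vandermonde estimate shows that these cannot all lie close to one $d$-dimensional space.

### 3.2 POLYNOMIAL AND LENGTH-INDEPENDENT FEATURES

Neither polynomials nor features chosen without knowledge of $T$ reach the optimal exponent when $d\ge2$.

**Proposition 3.3 (Limits of untuned features).**

*(a) The rule $(1,v,\dots,v^d)$ has $\mathcal R(\phi,\mathcal B_d)\le CT^{-1/(d+1)}$. A fixed retained fraction therefore requires degree $\Omega(\log T)$.*

*(b) Every difference rule of width $d$ that does not depend on $T$ has $\mathcal R(\phi,\mathcal B_d)\le C_\phi T^{-1/(d+1)}$.*

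## 4 NO BOUNDED REPAIR BY STATIONARY FEATURES

Call a rule *stationary* if $j\mapsto\phi_j$ has period $L$ whenever the input has period $L$. Every function of a window of candidates is stationary, provided that the initial windows are read from the periodic extension. The window may have any length, and the function may be discontinuous and depend on $T$.

**Theorem 4.1 (Polynomial loss at every fixed width).** *For each $d$ there are constants $\alpha_d>0$ and $C_d$, depending only on $d$ and $f$, such that every stationary rule of width $d$ satisfies*

$$\mathcal R_T(\phi)\le C_d\,T^{-\alpha_d}.$$

*The bound is witnessed by a weighted batch of alternating sequences whose number depends only on $d$.*

On an alternating sequence, a stationary rule produces two logit increments $x$ and $y$. The allocation has no drift across time exactly when $\ell(x)+\ell(y)=0$, that is,

$$(1+oe^{-x})(1+oe^{-y})=f^{-2},\qquad o\coloneqq(1-f)/f. \tag{4}$$

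The main step is a finiteness property of this equation.

**Lemma 4.2 (Finitely many drift-free responses).** *Let $W$ be a complex vector space of dimension at most $d$, consisting of holomorphic functions on a disc about zero that vanish at zero. At most $Q_d\coloneqq1+d\,36^d$ pairs $(x,y)\in W^2$ satisfy (4) identically.*

Each factor in (4) omits the values $0$ and $1$, so Schottky's theorem bounds the solution set. That set is also complex algebraic, and is therefore finite.

Along an analytic drift-free curve of coefficients through the baseline, the gate can thus respond in at most $Q_d$ different ways, however many sequences are present. Batches with well-separated amplitudes demand more responses than $d$ features can provide. Subanalytic geometry turns this contradiction into a polynomial rate.

## 5 DISCUSSION AND CONCLUSION

The squared-difference repair of Anonymous (2026) does not extend to a bounded stationary repair for all batches and all small budgets. Among difference features, the required width grows like $\sqrt{\log T}$, and geometrically spaced inverse-gate features are optimal up to an additive constant.

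The sharp law is proved only for difference rules. In Theorem 4.1 the exponent is not explicit, and the witnessing amplitudes shrink with $T$, so that theorem concerns relative gain. We do not know whether general stationary rules can beat width $\sqrt{\log T}$. Our width lower bounds do not cover features that depend on position or on a nonstationary internal state.

## APPENDIX GUIDE AND PROOF MAP

Appendix A collects the basic estimates. Appendices B and C are independent of each other. Appendix D discusses earlier work.

| Result | Complete proof |
|---|---|
| Theorem 3.1(b), (c) | Appendix B.1 |
| Theorem 3.1(a) | Appendices B.2–B.4 |
| Corollary 3.2, Proposition 3.3 | Appendix B.5 |
| Lemma 4.2 | Appendix C.1 |
| Theorem 4.1 | Appendices C.2–C.3 |

## A FOUNDATIONS: TILTS, DRIFT AND THE INVERSE GATE

### A.1 THE OPTIMAL TILT

Substituting the formula for $q_\mu$ into the definition of KL gives, for all allocations $p$,

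$$\mathcal K(p)=\tau_\mu+\mu\{G(p)-g(\mu)\}+\sum_aw_aD_{\rm KL}(p_a\|q_{\mu,a}). \tag{5}$$

For $\lambda>0$, it follows that $\mathcal K(p)\le\tau_\lambda$ implies $G(p)\le g(\lambda)$.

The derivative $g'$ is the weighted sum of the tilted variances, and $\tau_\lambda=\int_0^\lambda sg'(s)\,ds$. The candidates have range at most two, so bounding third central moments gives $|g''|\le2g'$. Hence

$$V/2\le g'(s)\le2V\quad(|s|\le1/4),\qquad \tau_\lambda\le V\lambda^2\quad(0\le\lambda\le\lambda_0). \tag{6}$$

The same differential inequality gives $g(\lambda)\ge g'(\lambda)(1-e^{-2\lambda})/2$ for $\lambda>0$. With $E(\lambda)\coloneqq e^{2\lambda}-1$, this says that

$$g(\lambda)/E(\lambda)\ \text{ is nonincreasing for }\lambda>0. \tag{7}$$

### A.2 PERTURBING A LAW

Let $p\propto qe^\eta$, where $\eta$ has oscillation at most $\epsilon$, and put $p_t\propto qe^{t\eta}$ for $0\le t\le1$. We have $D_{\rm KL}(p\|q)=\int_0^1t\operatorname{Var}_{p_t}(\eta)\,dt$ and $\frac d{dt}\mathbb E_{p_t}z=\operatorname{Cov}_{p_t}(z,\eta)$. Therefore

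$$D_{\rm KL}(p\|q)\le\frac{\epsilon^2}8,\qquad|\mathbb E_pz-\mathbb E_qz|\le\frac\epsilon2\max_t\sqrt{\operatorname{Var}_{p_t}(z)}\le\epsilon. \tag{8}$$

Suppose also that $\epsilon\le1$ and that $q$ is a tilt of a uniform law with $0\le\mu\le\lambda_0$. Then $p_t$ has density below four with respect to the uniform law. The last bound in (8) improves to $\epsilon\sigma$, where $\sigma^2$ is the uniform variance of $z$.

### A.3 PERIODIC SEQUENCES

Let the candidates and the increments $D_j=\ell(\theta^\top\phi_j)$ have period $L$, with $T=nL$. Write $i=mL+k$ with $0\le m<n$ and $1\le k\le L$. By (1), the allocation is a product law:

$$p_{mL+k}\propto e^{\beta m}\,\nu(k),\qquad\beta=-\sum_{j=1}^LD_j,\qquad\nu(k)\propto\exp\sum_{j=k}^{L-1}D_j. \tag{9}$$

The gain depends only on the phase law $\nu$. The KL cost is the sum of the costs of the two factors. We call $\beta$ the drift. The following lemma combines two estimates of Anonymous (2026, Appendix B.2).

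**Lemma A.1 (The budget bounds the drift).** *If $D_{\rm KL}(p\|\mathcal U_T)\le\kappa$ and $n\ge6e^\kappa$, then $n|\beta|\le60e^\kappa\sqrt\kappa$.*

*Proof.* By reflection, assume $\beta>0$. The cost of the block index is $\int_0^\beta s\operatorname{Var}_s(m)\,ds$, which increases with $\beta$.

If $n\beta\le1$, each intermediate law has density at least $1/e$ with respect to $\mathcal U_n$. Thus $\kappa\ge\beta^2(n^2-1)/(24e)\ge(n\beta)^2/100$.

If $n\beta>1$, monotonicity gives $\kappa\ge1/100$. The block index is a reflected truncated geometric variable, with entropy at most $1-\log(1-e^{-\beta})$. Hence $1-e^{-\beta}\le e^{\kappa+1}/n<1/2$, and so $n\beta\le6e^\kappa\le60e^\kappa\sqrt\kappa$. □

### A.4 COEFFICIENTS OF THE INVERSE GATE

The function $\psi(a)=\sum_{r\ge1}\psi_ra^r$ is holomorphic for $|a|<-\log f$. Expanding the logarithm gives, for real $a<-\log f$ and $r\ge1$,

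$$\psi^{(r)}(a)\ge\sum_{l\ge1}(fe^a)^ll^{r-1}\ge(fe^a)^rr^{r-1}\ge r!\,(fe^a)^r. \tag{10}$$

Together with Cauchy's estimate, this yields $f^r\le\psi_r\le C_\psi^r$ for some $C_\psi=C_\psi(f)\ge1$.

## B DIFFERENCE FEATURES: CONSTRUCTION AND MATCHING BOUND

Throughout this appendix, $N=N_d$.

### B.1 THE CONSTRUCTION

Let $R\ge e^{1/d}$. Define $\lambda_k$ by $E(\lambda_k)=R^{-k}E(\lambda_0)$ for $1\le k<d$, and put $\lambda_d=0$. Since $2\lambda\le E(\lambda)\le4\lambda$ on $[0,\lambda_0]$, we have $\lambda_k\le2\lambda_0R^{-k}$. Set

$$\Psi(\zeta,v)=\psi(\zeta v)/\zeta,\qquad\Psi(0,v)=\psi_1v,\qquad\phi(v)=\big(\Psi(\lambda_k,v)\big)_{k=1}^d .$$

We prove the following claim for every batch of period $L$, where $L$ divides $T$. There is $c=c(f)>0$ such that

$$\delta\coloneqq\max\{TR^{-N},\,LR^{1-N}\}\le c/d\quad\Longrightarrow\quad\mathcal R(\phi,\mathcal B)\ge e^{-1/d}/R. \tag{11}$$

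**Larger budgets.** Suppose $\lambda_k\le\lambda\le\lambda_{k-1}$ with $1\le k<d$. The increments $\psi(\lambda_kv)$ lie in the feature span and produce $q_{\lambda_k}$ exactly. This update is feasible, and (7) gives $g(\lambda_k)\ge g(\lambda)/R$.

**Smaller budgets.** Suppose $0<\lambda\le\lambda_{d-1}$. Define $\mu$ by $E(\mu)=E(\lambda)/R$. Then

$$g(\mu)\ge g(\lambda)/R,\qquad\mu\le2\lambda/R,\qquad\mu\le2\lambda_0R^{-d}.$$

Because $E'\le4$ on $[0,\lambda_0]$ and $1-1/R\ge1/(2d)$, we also have $\lambda-\mu\ge\lambda/(4d)$. By (6),

$$\tau_\lambda-\tau_\mu\ge V\lambda^2/(16d). \tag{12}$$

Let $P(\cdot,v)$ be the polynomial of degree less than $d$ that interpolates $\Psi(\cdot,v)$ at $\lambda_1,\dots,\lambda_d$. Use the logit increment $x(v)=\mu P(\mu,v)$. By Lagrange's formula, it is a combination of the features with coefficients independent of $v$.

For complex $|\zeta|\le3\lambda_0$ and $|v|\le2$, we have $|\Psi(\zeta,v)|\le C|v|$. Cauchy's estimate therefore gives $|\partial_\zeta^d\Psi|/d!\le C|v|(2\lambda_0)^{-d}$ on $[0,\lambda_0]$. The interpolation remainder and $\ell'<1$ give

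$$|\ell(x(v))-\mu v|\le C|v|\,\mu\,(2\lambda_0)^{-d}\prod_{k=1}^d|\mu-\lambda_k|\le C|v|\,\mu R^{1-N}.$$

Exact increments $\mu v_j$ would telescope to $q_\mu$. The sum of $|v_{a,j}|$ is at most $2T\sigma_a$ over the whole sequence, and at most $2L\sigma_a$ within one block. Consequently:

- $\log(p_a/q_{\mu,a})$ has oscillation at most $CT\mu R^{1-N}\sigma_a\le C\delta\lambda\sigma_a$;
- the log-ratio of the two phase laws has oscillation at most $C\delta\mu\sigma_a$.

Apply Appendix A.2 to the phase laws for the gain, and to the full laws for the divergence. With (5), this yields

$$|G-g(\mu)|\le C\delta\mu V,\qquad\mathcal K\le\tau_\mu+C\delta\lambda^2V.$$

If $c$ is small, (12) shows that the update is feasible. Since $g(\mu)\ge\mu V/2$, we also get $G\ge(1-\frac1{2d})g(\mu)\ge e^{-1/d}g(\lambda)/R$. This proves (11).

**Choice of $R$.** For part (b), take $L=6$ and $R=e^{b/d}T^{1/N}$. For part (c), take $L=T$, so that there is a single block, and $R=e^{b/d}T^{1/(N-1)}$. In both cases $\delta\le6e^{-b(d+1)/2}$. A sufficiently large constant $b=b(f)\ge1$ makes this at most $c/d$ for every $d$. □

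### B.2 EVERY USEFUL UPDATE IS CLOSE TO A TILT

Write $\|F\|=\max_{|k|\le d}|F(k/d)|$, with $k$ ranging over integers. A nonconstant block in (3) has variance at least $(k+1)^2/(6d^2)$. The batch $\mathcal B_d$, with weights summing to one, therefore has $1/27\le V\le1$.

**Lemma B.1 (Approximate additivity).** *There is $C_1=C_1(f)$ with the following property. Let $T\ge C_1^d$, let $0<\lambda\le\lambda_0$, and let $\phi$ be a difference rule of any width. Suppose that $\theta$ has $\mathcal K\le\tau_\lambda$ and $G\ge0$ on $\mathcal B_d$. Define $\mu\in[0,\lambda]$ by $g(\mu)=G$. Then*

$$\|\theta^\top\phi-\psi(\mu\,\cdot)\|\le C_1^d\,\lambda/T.$$

*Proof.* By (6), each sequence has KL cost at most $3d\lambda^2\le d$. Lemma A.1 with $L=3$ bounds every drift by some $b\le C^d\lambda/T$.

Put $\Delta_k=\ell(\theta^\top\phi(k/d))$ and $r_k=\Delta_k-k\Delta_1$, so that $r_1=0$. The three kinds of block in (3) give, for $0\le k<d$,

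$$3|r_0|\le b,\qquad|r_k+r_{-k-1}|\le b,\qquad|r_{k+1}+r_{-1}+r_{-k}|\le b.$$

In particular, $|r_{-1}|\le2b$. Induction on $|k|$ gives $|r_k|\le(3|k|+1)b\le4db$.

Set $\mu'=d\Delta_1$. By (9), the log-ratio of each phase law to that of $q_{\mu'}$ has oscillation at most $8db$. Thus (8) gives $|g(\mu)-g(\mu')|\le8db$. The function $g$ is increasing on $\mathbb R$, and $g'\ge1/54$ within distance $1/8$ of $\mu$. For large $C_1$, we have $8db<1/432$, which forces $|\mu-\mu'|\le432db$.

It follows that $|\Delta_k-\mu k/d|\le436db$. For large $C_1$ this is at most $\lambda_0$, so both $\Delta_k$ and $\mu k/d$ lie in $[-2\lambda_0,2\lambda_0]$. Applying $\psi$, which is Lipschitz on that interval, completes the proof. □

### B.3 SEPARATED TILTS ARE INDEPENDENT

**Lemma B.2 (Quantitative independence).** *There is $\lambda_*\in(0,\lambda_0]$, depending only on $f$, with the following property. For distinct $\mu_0,\dots,\mu_d\in(0,\lambda_*]$ and real $\xi_0,\dots,\xi_d$, the function $F=\sum_k\xi_k\Psi(\mu_k,\cdot)$ satisfies*

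$$|\xi_k|\prod_{j\ne k}|\mu_k-\mu_j|\le C^d\|F\|\qquad(0\le k\le d).$$

*Proof.* For a polynomial $P$, put $\Lambda(P)=\sum_k\xi_kP(\mu_k)$. Define $M_r=\Lambda(x^r)$ and $M=\max_{0\le r\le d}|M_r|/\lambda_*^r$. Expanding the product shows that, for any set $I$ of at most $d$ indices,

$$\Big|\Lambda\Big(\prod_{i\in I}(x-\mu_i)\Big)\Big|\le(2\lambda_*)^{|I|}M. \tag{13}$$

The divided difference of $x^r$ at $\mu_0,\dots,\mu_j$ has modulus at most $\binom rj\lambda_*^{r-j}$. Newton's interpolation formula at the $d+1$ nodes and (13) therefore give $|M_r|\le(3\lambda_*)^rM$ for every $r\ge0$.

We have $F(v)=\sum_{r\ge0}\psi_{r+1}M_rv^{r+1}$. Let $F_0$ be the part of degree at most $2d$. If $3C_\psi\lambda_*\le1/2$, then

$$\|F-F_0\|\le2C_\psi(3C_\psi\lambda_*)^{2d}M.$$

By Appendix A.4 and the definition of $M$, some coefficient of $F_0$ has modulus at least $f^{d+1}\lambda_*^dM$. On the other hand, Lagrange interpolation at the $2d+1$ grid points bounds every coefficient by

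$$4^d\sum_{i=-d}^d\frac{d^{2d}}{(d+i)!\,(d-i)!}\,\|F_0\|=\frac{16^dd^{2d}}{(2d)!}\|F_0\|\le30^d\|F_0\|.$$

Choose $\lambda_*$ so small that also $4C_\psi(270C_\psi^2\lambda_*)^d\le f^{d+1}$ for all $d\ge1$. The contribution of $F-F_0$ can then be absorbed, giving $f^{d+1}\lambda_*^dM\le2\cdot30^d\|F\|$. Finally, apply (13) with $I=\{j:j\ne k\}$. □

### B.4 PROOF OF THEOREM 3.1(a)

Suppose $\mathcal R(\phi,\mathcal B_d)>1/R$, so that $R>1$. We show that $T\le C^dR^N$. This suffices because $d/N\le2/d$. We may assume $T\ge C_1^d$.

Put $t=1-1/(2d)$ and $\gamma_0=g(\lambda_*)$. For $k=0,\dots,d$ in turn, define $\lambda^{(k)}$ by $g(\lambda^{(k)})=\gamma_k$. Choose $\theta_k$ that is feasible at budget $\tau_{\lambda^{(k)}}$ and has gain $G_k\in[\gamma_k/R,\gamma_k]$. Define $\mu_k$ by $g(\mu_k)=G_k$, and set $\gamma_{k+1}=tG_k$.

Since $t^d\ge1/2$, we have $G_j\ge\gamma_0R^{-j-1}/2$. For $j<k$,

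$$G_j-G_k\ge(1-t^{k-j})G_j\ge\frac{k-j}{4d}G_j.$$

By (6), $g'$ is bounded above and below by absolute constants on $[0,\lambda_0]$. Hence

$$\mu_j-\mu_k\ge c\,\frac{k-j}d\,R^{-j-1}\quad(j<k),\qquad\lambda^{(k)}\le CR\mu_k .$$

For every $k$, we have $k!(d-k)!\ge(d/2e)^d$ and $\sum_{j\ne k}(\min\{j,k\}+1)\le d(d+1)/2$. It follows that

$$\prod_{j\ne k}|\mu_k-\mu_j|\ge c^dR^{-d(d+1)/2}. \tag{14}$$

The $d+1$ vectors $\theta_k/\mu_k$ lie in $\mathbb R^d$. They therefore satisfy a relation $\sum_k\xi_k\theta_k/\mu_k=0$ with $\max_k|\xi_k|=1$. Lemma B.1 gives

$$\Big\|\sum_k\xi_k\Psi(\mu_k,\cdot)\Big\|\le\sum_k\frac{C_1^d\lambda^{(k)}}{T\mu_k}\le\frac{C^dR}T.$$

Apply Lemma B.2 at an index with $|\xi_k|=1$, and use (14). This yields $T\le C^dR^{1+d(d+1)/2}$. □

### B.5 THE WIDTH FORMULA AND UNTUNED FEATURES

**Proof of Corollary 3.2.** Put $h=\log(1/\rho)$. Since $\mathcal R_T^{\rm all}\le\mathcal R_T\le\mathcal R(\cdot,\mathcal B_d)$, part (a) shows that either requirement forces $\log T\le N_d(h+C/d)$. By part (c), both can be met when $\log T\le(N_d-1)(h-C/d)$. Each right side equals $hd^2/2+O_{f,\rho}(d)$. Solving for $d$ gives the formula. □

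**Proof of Proposition 3.3.** Both bounds are trivial when $T<C_1^d$, so assume that Lemma B.1 applies. At a fixed budget, the gain is comparable to the parameter $\mu$ of that lemma.

For (a), take $\lambda=\lambda_0$. A finite difference of order $d+1$ on the grid annihilates $\theta^\top\phi$. Applied to $\psi(\mu\,\cdot)$, it equals $(\mu/d)^{d+1}\psi^{(d+1)}(a)$ for some $|a|\le\lambda_0$. By (10), this is at least $(c\mu)^{d+1}$. Hence $(c\mu)^{d+1}\le2^{d+1}C_1^d/T$, and $\mu\le CT^{-1/(d+1)}$.

For (b), the functions $v,\dots,v^{d+1}$ are linearly independent on the grid. Some linear functional $\Gamma$ of the grid values therefore annihilates the $d$ features but not all of these powers. Since every $\psi_r$ is nonzero, $\Gamma(\psi(\mu\,\cdot))$ vanishes to order at most $d+1$ at $\mu=0$. Its modulus is thus at least $c_\phi\mu^{d+1}$ on some interval $[0,\lambda_\phi]$ with $0<\lambda_\phi\le\lambda_0$. Lemma B.1 at $\lambda=\lambda_\phi$ gives $\mu^{d+1}\le C_\phi/T$. □

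## C STATIONARY FEATURES: FINITENESS AND POLYNOMIAL LOSS

We use four classical results.

- **Schottky's theorem** (Conway, 1978, Chapter XII). Holomorphic functions on a disc that omit $0$ and $1$, and have a prescribed value at the centre, are uniformly bounded on each smaller concentric disc.
- **Bézout's inequality** (Fulton, 1998, Chapters 8 and 12). The common zero set in $\mathbb C^n$ of any family of polynomials of degree at most $D$ has at most $D^n$ isolated points.
- **Curve selection** (Łojasiewicz, 1965). If $0$ lies in the closure of a semianalytic set $Z$, there is a curve $\gamma$, real analytic near $0$, with $\gamma(0)=0$ and $\gamma(t)\in Z$ for small $t>0$.
- **Polynomial boundedness** (van den Dries, 1986). Let $\mathbb R_{\rm an}$ be the real field with restricted analytic functions. Every function $(0,1)\to(0,\infty)$ that is first-order definable in $\mathbb R_{\rm an}$ exceeds $\omega^m$ for some integer $m\ge1$ and all sufficiently small $\omega>0$.

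### C.1 PROOF OF LEMMA 4.2

Let $Y\subseteq W^2$ be the solution set, and let $t$ be the variable on the disc.

**The set $Y$ is finite.** Functions in $W$ vanish at zero. Each Taylor coefficient of (4) is therefore a polynomial in the coordinates of $(x,y)$, so $Y$ is complex algebraic.

For $(x,y)\in Y$, the function $1+oe^{-x}$ omits $1$ because an exponential never vanishes. It omits $0$ by (4), and its value at zero is $1/f$. Schottky's theorem bounds $-\operatorname{Re}x$ from above on the disc of half the radius, uniformly over $Y$. Since $x(0)=0$, the Borel–Carathéodory inequality bounds $|x|$ on the disc of a quarter of the radius. The supremum on that disc is a norm on $W$, and the same argument applies to $y$. Thus $Y$ is a bounded affine complex algebraic set, which must be finite.

**Equations of degree six.** Put $u=(x-y)/2$, $r=(x+y)/2$ and $A=f^{-2}-1$. Equation (4) becomes

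$$\cosh u=\sqrt A\,\sinh(r+r_0),\qquad e^{r_0}=\sqrt A/o.$$

Near the origin, its solution is $r=\Phi(u)$ for an even analytic function with $\Phi(0)=0$. Implicit differentiation gives $\Phi'=\sinh u/\sqrt{A+\cosh^2u}$, and then

$$\Phi''=(1-\Phi'^2)\sqrt{f^2+(1-f^2)\Phi'^2}.$$

Every point of $Y$ therefore satisfies

$$(r''u'-r'u'')^2=(u'^2-r'^2)^2\{f^2u'^2+(1-f^2)r'^2\}, \tag{15}$$

where primes on $u$ and $r$ denote derivatives in $t$. The Taylor coefficients of (15) are polynomials of degree at most six on $W^2$.

**Counting.** Write $\operatorname{ord}$ for the order of vanishing at $t=0$. A nonzero point of $Y$ has $u\not\equiv0$ and $\operatorname{ord}r>\operatorname{ord}u$. Nonzero functions in $W$ have at most $d$ distinct orders. Fix such an order $k$. Let $X_k\subseteq W^2$ be defined by (15) and the linear conditions $\operatorname{ord}u\ge k$ and $\operatorname{ord}r>k$.

Consider a point of $X_k$ with $\operatorname{ord}u=k$. The function $m=r'/u'$ is holomorphic near zero, with $m(0)=0$. Holomorphic germs form an integral domain, so (15) implies, for one choice of sign,

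$$m'=\pm u'(1-m^2)\sqrt{f^2+(1-f^2)m^2}.$$

The function $\pm\Phi'(u)$ solves the same initial-value problem. By uniqueness, $r=\pm\Phi(u)$ near zero. The identity theorem then shows that $(u,r)$ or $(u,-r)$ corresponds to a point of $Y$.

The relatively open subset $\{\operatorname{ord}u=k\}$ of $X_k$ is therefore finite, so it consists of isolated points. Bézout's inequality bounds their number by $6^{2d}$. Summing over $k$ and adding the zero solution gives $|Y|\le1+d\,36^d$. □

### C.2 A QUANTITATIVE OBSTRUCTION

Put $K=Q_d^{\,d}+1$. Say that a subspace $S\subseteq\mathbb R^K\times\mathbb R^K$ has property $\mathsf P(\omega,\epsilon)$ if, for every pair $1\le a<b\le K$ and every $\lambda\in(0,\lambda_0]$, it contains a point $(x,y)$ with

$$\|(x,y)\|_\infty\le\lambda,\qquad x_a-x_b\ge\omega\lambda,\qquad\max_i|\ell(x_i)+\ell(y_i)|\le\epsilon. \tag{16}$$

**Lemma C.1 (Separation forces drift).** *There is an integer $m=m(d,f)\ge1$ such that, for all sufficiently small $\omega>0$, no subspace of dimension at most $d$ has property $\mathsf P(\omega,\omega^m)$.*

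*Proof.* We first show that no such subspace $S$ has $\mathsf P(\omega,0)$ for any $\omega>0$. Suppose that one does, and fix $a<b$. Letting $\lambda\to0$ in (16) shows that the origin lies in the closure of the semianalytic set

$$\{(x,y)\in S:\ x_a>x_b,\ \ \ell(x_i)+\ell(y_i)=0\text{ for all }i\}.$$

Curve selection gives an analytic curve $(x(t),y(t))$ that starts at the origin and lies in this set for small $t>0$. Its coordinates extend holomorphically to a disc. They span a complex space of dimension at most $d$, because the curve lies in $S$. Every pair $(x_i,y_i)$ satisfies (4) on the disc.

By Lemma 4.2, there are at most $Q_d$ distinct functions $x_i$. Evaluating at a small $t>0$ gives a vector $x^{ab}\in\mathbb R^K$ that has at most $Q_d$ distinct entries and separates $a$ from $b$.

All the vectors $x^{ab}$ lie in the projection of $S$ to the first factor. Choose at most $d$ of them that span the rest. Two indices on which the chosen vectors agree would be separated by no $x^{ab}$. The chosen vectors therefore distinguish all $K$ indices. This gives $K\le Q_d^{\,d}$, a contradiction.

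Now define

$$\varepsilon(\omega)=\inf\Big(\{1\}\cup\{\epsilon\ge0:\text{some }S\text{ with }\dim S\le d\text{ has }\mathsf P(\omega,\epsilon)\}\Big).$$

We claim that $\varepsilon(\omega)>0$. Otherwise there are subspaces $S_n$ with $\mathsf P(\omega,1/n)$. Enlarge them to dimension $d$, and pass to a subsequence converging to some $S$ in the Grassmannian. For each fixed $(a,b,\lambda)$, the witnesses in (16) are bounded. Any of their limit points lies in $S$ and satisfies (16) with $\epsilon=0$. Thus $S$ has $\mathsf P(\omega,0)$, which was excluded above.

Subspaces of dimension at most $d$ are the ranges of $2K\times d$ matrices, and (16) evaluates $\ell$ only on $[-1,1]$. Hence $\varepsilon$ is definable in $\mathbb R_{\rm an}$. Polynomial boundedness gives $\varepsilon(\omega)>\omega^m$ for small $\omega$. □

### C.3 PROOF OF THEOREM 4.1

Take $\alpha_d=1/\{m(2K+1)\}$ and $s=T^{-\alpha_d}$. It suffices to treat $T$ large in terms of $d$ and $f$. Consider the $K$ sequences

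$$z_{b,i}=c_b(-1)^i,\qquad c_b=s^{2b},\qquad1\le b\le K.$$

For each index $a$, form a batch from these sequences with weights

$$w_a=s^{-2}c_a^{-2},\qquad w_b=c_b^{-2}\quad(b\ne a).$$

Then $s^{-2}\le V\le2s^{-2}$. By (6), $\tau_\lambda\le2\lambda^2/s^2$ and $g(\lambda)\ge\lambda/(2s^2)$.

Let $x_b$ and $y_b$ be the logit increments of sequence $b$ at odd and even gate indices $j$, respectively. As $\theta$ varies, $(x,y)$ ranges over a subspace $S$ of dimension at most $d$. This subspace is the same for all $K$ batches. By (9), sequence $b$ has gain $c_bt_b$, where $t_b=\tanh(\ell(x_b)/2)$. Its drift is $-\ell(x_b)-\ell(y_b)$.

Suppose that all $K$ batches have retained fraction greater than $10Ks$. Fix $a$ and $\lambda\in(0,\lambda_0]$. In batch $a$, choose a feasible update with $G\ge5K\lambda/s$.

**Separation.** Every weight satisfies $w_b\ge c_b^{-2}$, so sequence $b$ has KL cost at most $2\lambda^2c_b^2/s^2$. Pinsker's inequality for its phase law gives

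$$|t_b|\le2\lambda c_b/s. \tag{17}$$

The sequences other than $a$ thus contribute at most $2K\lambda/s$ to $G$. Hence $w_ac_at_a\ge3K\lambda/s$, that is, $t_a\ge3K\lambda sc_a$. For $b>a$, we have $c_b\le s^2c_a$, and (17) gives $|t_b|\le2\lambda sc_a$. The map $x\mapsto\tanh(\ell(x)/2)$ is increasing and 1-Lipschitz. Therefore

$$x_a-x_b\ge t_a-t_b\ge\lambda sc_a\ge s^{2K+1}\lambda\qquad(b>a).$$

**Size and drift.** Every sequence has KL cost at most $2\lambda^2s^2$. Lemma A.1 with $L=2$ bounds each drift by $C\lambda s/T$, which is at most $1/T$ for large $T$. By (17), $|\ell(x_b)|\le C\lambda s$. The drift bound then gives $|\ell(y_b)|\le C\lambda s$. Applying $\psi$ shows that $\|(x,y)\|_\infty\le C\lambda s\le\lambda$ for large $T$.

Thus $S$ has property $\mathsf P(\omega,1/T)$ with $\omega=s^{2K+1}$. Since $\omega^m=1/T$, this contradicts Lemma C.1. One of the $K$ batches therefore has retained fraction at most $10KT^{-\alpha_d}$. □

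## D RELATED WORK: GATE FEATURES, INTERPOLATION AND UNIT EQUATIONS

**Finite-budget repair.** The closest work is Anonymous (2026). The model, the inverse $\psi$, the factorization (9) and most of Appendix A come from that paper. Its Theorem 4.2 converts an assumed drift order into a response rate for a given family. Its Theorem 5.1 counts the features needed to follow one prescribed curve. We optimize over feature rules, allow every feasible allocation, and compare with the free optimum at all small budgets.

**Gating and memory resources.** Li et al. (2025) interpret gates as sample weights and study the resulting in-context learning problem. Song (2026) proves a root-exponential law for approximating algebraically decaying memory by linear recurrent states. The resource there is the state dimension. Here the memory is scalar and the resource is the width of its gate.

**Geometric nodes and approximate additivity.** Geometrically spaced nodes underlie the rational approximation of Newman (1964) and the reduced bases of Maday et al. (2002). Our construction borrows that device. Lemma B.1 is a finite-grid version of the stability of the additive equation (Hyers, 1941). In our setting, the approximate additivity is imposed by the KL budget.

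**Unit equations.** Bombieri et al. (2001) and Evertse & Zannier (2004) bound the number of solutions of exponential and unit equations over function fields. The latter bound is exponential in the rank of a multiplicative group. The counting step of Lemma 4.2 follows their method: treat the exponents as complex variables, derive polynomial equations of low degree, and count isolated points. We need arbitrary holomorphic functions and a bound in terms of complex dimension, and we obtain finiteness from Schottky's theorem.
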